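\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sequential Optimal Multimodal Fitting in Time Independent of the Number of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the sequential fitting of a mapping with at most $k$ modes to the scores of a learning model. Under linear losses, an optimal fit was known to be maintainable in $O(\log N)$ time per sample for $k=1$, and in $O(k\log N)$ time in general. We achieve $O(\log N)$ worst-case time for every $k$, under both insertions and deletions. For small integer losses, we reduce this to $O(\log N/\log\log N)$ amortized time. Both bounds are optimal. We also treat arbitrary losses, convex or not, on $L$ output levels, in $O(L^3\log^2N)$ amortized time for every $k$.
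\end{abstract}

\section{Introduction}

Learning models usually output scores, whereas the decisions based on them need estimates of a target. The scores are therefore passed through a mapping that is fitted to data. Classifier calibration is the standard example, where the mapping may be a sigmoid \cite{platt} or an arbitrary nondecreasing function \cite{ayer,zadrozny}.

When the target is high in one or several separate score regions, monotonicity is replaced by a bound on the number of modes. There are batch algorithms for one mode \cite{stout} and for several \cite{demetriou}. If the samples arrive sequentially and in no particular score order, the fit should be updated rather than recomputed. This has been studied for quantized isotonic regression in \cite{gokcesu2022}. For unimodal fits under linear losses, Gokcesu and Gokcesu \cite{source} show that a rectangle is optimal and update it in $O(\log N)$ time per inserted sample. Similar trees for the maximum-sum interval appear in \cite{dobkin,cortes}.

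With $k$ modes and linear losses, the task is to find at most $k$ disjoint intervals of maximum total sum. Cs\H{u}r\"os \cite{csuros} solves it by adding one interval at a time. It can be solved in linear time on sorted data \cite{bengtsson}, and in $O(k)$ time after a fixed array is preprocessed \cite{gawrychowski}. For changing data, the best bound known to us is $O(k\log N)$ per fit, obtained by $k$ greedy augmentations in a segment tree \cite{cf}. Dynamic persistence diagrams of time series \cite{banana} carry related information, but their update time grows with the number of changes in the diagram. Thus, for large $k$, none of these guarantees an advantage over refitting.

In this work, we remove the dependence on $k$. All our algorithms are deterministic and exact.
\begin{itemize}
\item Under linear losses, an insertion or deletion takes $O(\log N)$ worst-case time for every $k$ (Theorem~\ref{thm:main}). The main theorem of \cite{source} is the case of $k=1$ and insertions only.
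\item For small integer losses, which cover unweighted classification, the amortized time on a word RAM is $O(\log N/\log\log N)$ (Theorem~\ref{thm:word}). This is faster than \cite{source} even for $k=1$. Both bounds are optimal (Theorem~\ref{thm:lower}).
\item For arbitrary losses on $L$ output levels, the amortized time is $O(L^3\log^2N)$ for every $k$ (Theorem~\ref{thm:general}).
\end{itemize}

\section{Preliminaries}
\subsection{Problem Definition}

Starting from an empty data set, we observe a stream of $N$ updates. Each inserts or deletes a sample $(x,z)$, where $x$ is a score and $z$ is a linear loss. Scores may repeat. Except in Section~\ref{sec:word}, comparisons and arithmetic on reals take unit time.

\begin{definition}\label{def:problem}
A mapping $C:\mathbb{R}\to[Q_0,Q_1]$ is \emph{$k$-modal} if $\mathbb{R}$ can be cut into at most $k$ intervals, on each of which $C$ is first nondecreasing and then nonincreasing. For $k=0$, we allow only $C\equiv Q_0$. After each update, we seek a $k$-modal $C$ that minimizes $\sum_{(x,z)}zC(x)$, together with its loss.
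\end{definition}

Let $x_1<\dots<x_m$ be the distinct scores currently present. We call their indices \emph{positions}. The \emph{gain} $a_n$ of position $n$ is minus the sum of the losses of the samples at $x_n$.

\subsection{Optimality of Thresholding for $k$ Modes}

For $b\in\{0,1\}^m$, set $b_0=b_{m+1}=0$ and let $r(b)$ be the number of maximal runs of ones. Define
\begin{align}
G(k)=\max\{a\cdot b:\ r(b)\le k\}.
\end{align}
A vector attaining this maximum is \emph{$k$-optimal}. The standard level set argument extends the rectangle theorem of \cite{source}.

\begin{theorem}\label{thm:threshold}
Let $b$ be $k$-optimal. The mapping that equals $Q_1$ on $[x_i,x_j]$ for each run of ones $\{i,\dots,j\}$ of $b$, and $Q_0$ elsewhere, solves the problem in Definition~\ref{def:problem}. Its loss is $-Q_0\sum_na_n-(Q_1-Q_0)G(k)$.
\begin{proof}
This mapping is $k$-modal and has the stated loss. For any $k$-modal $C$ and $y\in[Q_0,Q_1)$, the indicator vector $b^y$ of $\{n:C(x_n)>y\}$ has at most $k$ runs. The loss of $C$ equals $-Q_0\sum_na_n-\int_{Q_0}^{Q_1}a\cdot b^y\,dy$, and $a\cdot b^y\le G(k)$.
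\end{proof}
\end{theorem}

\section{Repairing the Optimal Rectangles}

In this section, we show that a small change of the problem needs only a small change of the solution. The arguments follow the pattern of sensitivity analysis for minimum cost flows \cite{amo}.

\subsection{Useful Definitions}

\begin{definition}
A \emph{flip} complements $b$ on an interval of positions, possibly empty, on which $b$ is constant.
\end{definition}

The vector $b$ changes value exactly $2r(b)$ times. Hence, flipping a nonempty interval $I$ changes $r(b)$ by
\begin{align}
\delta(I)=1-\theta(I)\in\{-1,0,1\},\label{eq:delta}
\end{align}
where $\theta(I)$ counts the two ends of $I$ across which $b$ changes value. We set $\delta(\emptyset)=0$.

\begin{definition}
A \emph{difference interval} of $b$ and $c$ is a maximal interval on which the pair $(b_n,c_n)$ is constant and $b_n\ne c_n$. For a set $J$ of difference intervals, $b^J$ and $c^J$ are obtained by exchanging the entries of $b$ and $c$ on these intervals.
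\end{definition}

Note that $b^J+c^J=b+c$. We write $b^I$ for $b^{\{I\}}$.

\begin{lemma}\label{lem:charge}
The difference intervals have charges $d(I)\in\{-1,0,1\}$ that sum to $r(c)-r(b)$ and satisfy
\begin{align*}
r(b^J)\le r(b)+d(J),&&r(c^J)\le r(c)-d(J)
\end{align*}
for every $J$, where $d(J)=\sum_{I\in J}d(I)$.
\begin{proof}
Write $r(b)=\sum_{n=0}^m\rho_n(b)$ with $\rho_n(b)=\max(b_{n+1}-b_n,0)$. If no difference interval contains exactly one of $n$ and $n+1$, then $\rho_n(b^J)$ does not depend on $J$. Otherwise, assign $n$ to such an interval, choosing the left one if there are two. Let $d(I)$ be the sum of $\rho_n(c)-\rho_n(b)$ over the indices assigned to $I$. The charges sum to $r(c)-r(b)$.

Suppose $b=0$ on $I$. At the left end of $I$ we have $\rho_n(b)=0$, so this end contributes $0$ or $1$. At the right end we have $\rho_n(c)=0$, so it contributes $0$ or $-1$. The case $b=1$ is symmetric. Thus $|d(I)|\le1$.

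For $n$ assigned to $I$, we claim that $\rho_n(b^J)$ is at most $\rho_n(c)$ if $I\in J$, and at most $\rho_n(b)$ otherwise. Equality holds unless $n$ and $n+1$ lie in two difference intervals of which exactly one is in $J$. In that case $b_n\ne b_{n+1}$ by maximality, so $\rho_n(b^J)=0$. Summing over $n$ gives the first inequality. Applying it to the complement of $J$ gives the second.
\end{proof}
\end{lemma}

\subsection{Changing the Number of Modes: One Flip}

Concavity and the step from $k$ to $k+1$ below are known \cite{csuros,gawrychowski}. We include a proof that covers both directions.

\begin{lemma}\label{lem:budget}
$G$ is concave. If $b$ is $k$-optimal, $k'\ge0$ and $|k'-k|\le1$, then some flip of $b$ is $k'$-optimal.
\begin{proof}
For concavity, let $b$ be $(k-1)$-optimal and $c$ be $(k+1)$-optimal. If $r(c)\le k$, both have at most $k$ runs. Otherwise $r(c)>r(b)$, so some $d(I)=1$, and $b^I,c^I$ have at most $k$ runs. In either case $G(k-1)+G(k+1)\le2G(k)$.

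Now let $b$ be $k$-optimal, and let $c$ be a $k'$-optimal vector nearest to $b$ in Hamming distance. No nonempty $J$ satisfies both $r(b^J)\le k$ and $r(c^J)\le k'$. Indeed, we would have $a\cdot b^J\le a\cdot b$, hence $a\cdot c^J\ge a\cdot c$, and $c^J$ would be a nearer optimum.

Suppose there are at least two difference intervals. If a nonempty set has total charge $0$, it is such a $J$. Otherwise the charges are all $1$ or all $-1$. In the first case, $r(b)\le r(c)-2\le k-1$. In the second, $r(c)\le r(b)-2\le k'-1$. In both cases any single interval is such a $J$. Hence there is at most one difference interval.
\end{proof}
\end{lemma}

\subsection{Changing a Sample: Two Flips}

\begin{lemma}\label{lem:sample}
Let $b$ be $k$-optimal for $a$, and let $a'$ differ from $a$ only at position $n$. For some $k'\ge0$ with $|k'-k|\le1$, a flip of $b$ is $k'$-optimal for $a'$.
\begin{proof}
Let $\lambda=G(k+1)-G(k)\ge0$. Define $\Phi(c)=a\cdot c-\lambda r(c)$, and define $\Phi'$ likewise with $a'$. By concavity, every $c$ satisfies
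\begin{align*}
\Phi(c)\le G(r(c))-\lambda r(c)\le G(k)-\lambda k\le\Phi(b).
\end{align*}
So $b$ maximizes $\Phi$, and taking $c=b$ gives $\lambda(k-r(b))=0$.

Let $c$ maximize $\Phi'$. Let $J$ consist of the difference interval containing $n$, or be empty if $b_n=c_n$. Since $b^J_n=c_n$, we have $a'\cdot b^J+a\cdot c^J=a\cdot b+a'\cdot c$. Lemma~\ref{lem:charge} gives
\begin{align*}
\Phi'(b^J)+\Phi(c^J)\ge\Phi(b)+\Phi'(c).
\end{align*}
As $\Phi(c^J)\le\Phi(b)$, the flip $b^J$ maximizes $\Phi'$. If $\lambda>0$, then $r(b)=k$ and we take $k'=r(b^J)$. If $\lambda=0$, then $b^J$ is optimal among all vectors and we take $k'=k+1$.
\end{proof}
\end{lemma}

By Lemma~\ref{lem:budget}, a second flip then restores $k$-optimality.

\section{Online Logarithmic Time Algorithm}\label{sec:online}

It remains to find the flips quickly. The \emph{summary} of a sequence consists of its sum and of the maximum and minimum sums of its prefixes, suffixes and subintervals, where the empty interval is allowed. The summary of a concatenation follows in $O(1)$ time from those of its two parts, since an interval either lies in one part or joins a suffix to a prefix. A balanced tree therefore gives a \emph{range structure} that updates the gains, and returns the summary of any range with the intervals attaining it, in $O(\log N)$ worst-case time \cite{dobkin,cortes,source}.

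Besides this structure, we maintain the following.
\begin{enumerate}
\item A $k$-optimal $b$, stored as an ordered dictionary of its \emph{pieces}, i.e., its maximal constant intervals. Endpoints are stored as scores. We also keep $r(b)$, $a\cdot b$ and $\sum_na_n$.
\item Four \emph{candidates} for each piece: the whole piece, and the prefix, suffix and subinterval whose flips increase $a\cdot b$ the most. One range query finds them.
\item Three priority queues, one for each value of $\delta$. They hold the nonempty candidates, ordered by their effect on $a\cdot b$.
\end{enumerate}

When $j\ge0$ and $r(b)\le j+1$, the operation $\textsc{Step}(j)$ examines the empty flip and the top of each queue. Among those that leave at most $j$ runs, it performs the best. An update at score $x$ is processed as follows.
\begin{enumerate}
\item If $x$ is new, create a position with gain $0$ and give it the bit of its predecessor, or $0$ if there is none.
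\item Change the gain at $x$ and refresh the candidates of its piece.
\item For each nonnegative $k'\in\{k-1,k,k+1\}$, perform $\textsc{Step}(k')$ and then $\textsc{Step}(k)$. Record $a\cdot b$ and undo the two flips.
\item Redo the best of these trials.
\item If no sample remains at $x$, remove its position.
\end{enumerate}

\begin{lemma}\label{lem:step}
$\textsc{Step}(j)$ maximizes the gain over all flips that leave at most $j$ runs. It uses $O(1)$ range, dictionary and queue operations.
\begin{proof}
A feasible flip exists, since we may do nothing or remove a run. A nonempty flip $I$ lies in one piece. If it is the whole piece, it is a candidate. Otherwise $\delta(I)\ge0$. Let $I'$ be the prefix candidate if $I$ is a prefix of the piece, the suffix candidate if it is a suffix, and the subinterval candidate otherwise. Then $I'$ gains at least as much as $I$. Moreover, $I'$ is empty or reaches every end of the piece that $I$ reaches, so $\delta(I')\le\delta(I)$ by \eqref{eq:delta}. Thus it suffices to examine the candidates and the empty flip. Finally, a flip destroys and creates $O(1)$ pieces, and only their candidates change.
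\end{proof}
\end{lemma}

\begin{theorem}\label{thm:main}
For every $k$, an optimal $k$-modal fit under linear losses and its loss can be maintained in linear space and $O(\log N)$ worst-case time per insertion or deletion. Changing $k$ by one and evaluating the fit at a score take the same time. The constants do not depend on $k$.
\begin{proof}
Deleting an entry of a vector never increases its number of runs, and neither does duplicating an entry. Hence, adding or removing a position of gain $0$ leaves $G$ unchanged, and steps 1 and 5 preserve optimality.

Every trial in step 3 ends with at most $k$ runs. For the value $k'$ of Lemma~\ref{lem:sample}, the first $\textsc{Step}$ produces a $k'$-optimal vector by Lemma~\ref{lem:step}. The second then produces a $k$-optimal vector by Lemmas~\ref{lem:budget} and~\ref{lem:step}. Likewise, one $\textsc{Step}$ changes $k$ by one. Each update makes $O(1)$ operations on balanced trees, and an evaluation is one search among the pieces. Theorem~\ref{thm:threshold} gives the fit and its loss.
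\end{proof}
\end{theorem}

\section{Online Sublogarithmic Time Algorithm}\label{sec:word}

The optimality argument in \cite{source} rests on the cost of ordering the scores by comparisons. It does not apply when the scores are machine words. We now work on a word RAM with $w\ge\log N$ bits per word, where each score fits in a word and $N$ is known.

\subsection{Small Integer Losses}

Let the losses be integers with $|z|\le Z$, where $\log(2Z)\le(\log N)^{1-\epsilon}$ for a constant $\epsilon\in(0,1)$. We use the deterministic dictionary of \cite{pt}, which supports insertion, deletion, predecessor, successor, rank and select on $n$ keys in $O(1+\log n/\log w)$ time. Keys of $O(1)$ words cost a constant factor more. For the range structure, we adapt Dietz's buffering of small changes \cite{dietz}. See \cite{navarro} for a related structure for extreme prefix sums.

\begin{lemma}\label{lem:range}
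Under these assumptions, $O(N)$ updates and queries of the range structure take $O(N\log N/\log\log N)$ time.
\begin{proof}
\emph{Items.} Represent a gain $a_n$ by $\lceil|a_n|/Z\rceil$ consecutive nonzero items of the same sign, all but the last of magnitude $Z$. An item is keyed by its score and its rank at that score. An update inserts or deletes $O(1)$ items. An extreme prefix, suffix or subinterval never separates two items of one position, since moving that boundary by one item in the right direction would strictly improve it. So it suffices to answer queries on the items. Each item update changes each entry of a summary by at most $Z$.

\emph{Tree.} Let $B=\max(2,\lfloor(\log N)^{\epsilon/5}\rfloor)$ and $T=B^4$. Use a B-tree with at most $2T$ items per leaf and $2B$ children per internal node. Overfull nodes are split in half, and nodes are never merged. The height is $H=O(\log N/\log\log N)$, and there are $O(N/T)$ splits. Each node keeps its keys or separators in a dictionary, where an operation takes $O(1)$ time. The values in a leaf occupy $O(T\log(2Z))=o(\log N)$ bits. Thus, table lookup updates a leaf and answers its range queries in $O(1)$ time.

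\emph{Internal nodes.} Consider a range of consecutive children and one entry of its summary. Up to sign, this entry is a maximum of $O(B^2)$ \emph{terms}, indexed by the children in which the interval starts and ends. A term is a signed sum of at most one summary entry from each child. An item update therefore changes it by at most $Z$.

A \emph{snapshot} records, for every range and entry, the maximum $\mu$ and the deficits of all terms from $\mu$, capped at $2TZ+1$. With prefix sums, this takes $O(B^4)=O(T)$ time. A node takes a snapshot when it is created or split, when a child splits, and after every $T$ item updates below it. In between, it records the net change of each summary entry of each child.

Between snapshots, a term moves by at most $TZ$. A term whose deficit reached the cap stays below $\mu-TZ$, whether we use its true or its capped deficit, while the former best term stays at or above $\mu-TZ$. Hence the capped deficits and the net changes determine a best term and its difference from $\mu$. For one range and entry, these data occupy $O(B^2\log(TZ))=o(\log N)$ bits, so one lookup suffices.

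\emph{Cost.} All tables are built in $N^{o(1)}$ time. An item update passes the summary changes up one path in $O(H)$ time. A query combines $O(H)$ ranges of children and at most two partial leaves. It locates the boundaries of the extreme intervals by following the best terms downward, again in $O(H)$ time. There are $O(NH/T)$ snapshots and splits, each of cost $O(T)$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:word}
For such integer losses and every $k$, an optimal $k$-modal fit and its loss can be maintained in $O(\log N/\log\log N)$ amortized time per update.
\begin{proof}
Run the algorithm of Section~\ref{sec:online} with the range structure of Lemma~\ref{lem:range}. Implement its dictionaries and queues by \cite{pt}, breaking ties in a queue by the piece and the kind of the candidate. All keys have $O(1)$ words.
\end{proof}
\end{theorem}

\subsection{Optimality of the Time Complexities}

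We use two known bounds on the amortized number of probes per operation in the cell probe model with $\Theta(\log n)$-bit cells.
\begin{itemize}
\item Assignments and prefix sum queries on an array of $n$ nonnegative $\Theta(\log n)$-bit integers need $\Omega(\log n)$ probes \cite{pd}.
\item Marking and unmarking the nodes of a fixed $n$-node rooted tree, and testing whether a node has a marked ancestor, need $\Omega(\log n/\log\log n)$ probes \cite{ahr}.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $w=\Theta(\log N)$. Even for $k=1$ and integer scores of size $O(N)$, reporting the optimal loss after each update needs $\Omega(\log N)$ amortized time for $O(\log N)$-bit losses. It needs $\Omega(\log N/\log\log N)$ amortized time for losses in $\{-1,1\}$.
\begin{proof}
Take $[Q_0,Q_1]=[0,1]$, so that the optimal loss is $-G(1)$.

For the first bound, store the $i$th array entry as a gain at score $2i$. Put a gain $D$ at score $0$, where $D$ exceeds every possible array sum. After inserting a gain $-D$ at score $2j+1$, the value $G(1)-D$ is the $j$th prefix sum. We then delete this sample.

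For the second bound, give each tree node an opening and a closing score in depth-first order, leaving room between scores. Put $n+1$ unit gains to the left of them all. A marked node has gain $-1$ at its opening score and $1$ at its closing score, so no prefix of these gains has a positive sum. To query $v$, insert gains $1$ and $-1$, in this score order, just after its opening score. Then $G(1)=n+2$ if no ancestor of $v$, including $v$, is marked, and $G(1)=n+1$ otherwise. We then delete the two samples.

Both reductions use $O(n)$ initial updates and $O(1)$ updates per operation.
\end{proof}
\end{theorem}

\section{Online Algorithm for Arbitrary Losses}

We now drop linearity. The fit takes values in $L\ge2$ given levels, numbered $0,\dots,L-1$ in increasing order, and $k$ is fixed. A sample specifies an arbitrary real loss for each level. Let $\ell_n(y)$ be the total loss of level $y$ at position $n$. By Theorem~\ref{thm:threshold}, linear losses reduce to $L=2$.

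Instead of repairing the fit locally, we charge a penalty for each mode and store the penalized optimum only near the relevant penalty. The uncrossing arguments below are of the kind used for $k$-link paths in Monge graphs \cite{ast}. The rebuilding schedule is that of the logarithmic method \cite{bentley}.

\subsection{Unrolling the Modes}

Let $P=2(L-1)$, and let $\pi(u)\in\{0,\dots,L-1\}$ be the distance from an integer $u$ to the nearest multiple of $P$.

\begin{definition}
Let $V$ be a \emph{block} of consecutive positions, possibly empty. A \emph{walk} on $V$ from $p$ to $q$ is a nondecreasing integer sequence $p,(u_n)_{n\in V},q$. Its loss is $\sum_{n\in V}\ell_n(\pi(u_n))$. The least such loss is $A_V(p,q)$, which is $\infty$ if $p>q$.
\end{definition}

Adding $P$ to a walk preserves its loss. The pointwise minimum $u\wedge u'$ and maximum $u\vee u'$ of two walks are walks with the same total loss as $u$ and $u'$.

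\begin{lemma}\label{lem:unroll}
If $V$ contains all positions, the optimal $k$-modal loss is $A_V(0,kP)$. For every $V,p,q$, the function $j\mapsto A_V(p,q+jP)$ is convex, nonincreasing and eventually constant.
\begin{proof}
Since $\pi$ is unimodal on each of the $k$ periods in $[0,kP]$, a walk gives a $k$-modal fit. Conversely, in the $h$th unimodal part of a fit, lift level $y$ to $(h-1)P+y$ in the rising phase and to $hP-y$ in the falling phase. This gives a walk with the same loss.

The function is nonincreasing by definition and takes finitely many values. If $u$ and $u'$ go from $p$ to $q+(j-1)P$ and to $q+(j+1)P$, respectively, then $(u+P)\wedge u'$ and $u\vee(u'-P)$ both go from $p$ to $q+jP$. Their total loss is that of $u$ and $u'$, which proves convexity.
\end{proof}
\end{lemma}

For \emph{states} $p,q\in\{0,\dots,P-1\}$ and a penalty $\lambda\ge0$, define
\begin{align}
F_V(p,q;\lambda)=\min_{j\ge0}\ \{A_V(p,q+jP)+\lambda j\}.\label{eq:F}
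\end{align}
This is a concave, piecewise linear function of $\lambda$ with integer slopes. Its right slope $j_V(p,q;\lambda)$ is the least minimizer in \eqref{eq:F}. By Lemma~\ref{lem:unroll}, the minimizers are exactly the integers between the right and left slopes, where the left slope at $0$ is taken as $\infty$. Cutting a walk between adjacent blocks $V'$ and $V''$ gives
\begin{align}
F_{V'V''}(p,q;\lambda)=\min_e\{F_{V'}(p,e;\lambda)+F_{V''}(e,q;\lambda)\},\label{eq:merge}
\end{align}
where $e$ ranges over the states. We abbreviate $j_V(\lambda)=j_V(0,0;\lambda)$.

\begin{lemma}\label{lem:slope}
For all states $p,q$, we have $|j_V(p,q;\lambda)-j_V(\lambda)|\le2$. If $V$ is partitioned into blocks $V_1,\dots,V_h$, then
\begin{align}
\Big|j_V(\lambda)-\sum_{i=1}^hj_{V_i}(\lambda)\Big|\le2h.\label{eq:add}
\end{align}
\begin{proof}
We show that changing one state changes the slope by at most $1$. Let $j$ and $j'$ be the right slopes for $(p,q)$ and $(p',q')$, where $p=p'$ or $q=q'$. Let $u$ and $u'$ be corresponding optimal walks, and suppose $j'\ge j+2$. Then $u+P$ starts above $u'$ and ends below it. So $(u+P)\wedge u'$ goes from $p'$ to $q+(j+1)P$, and $u\vee(u'-P)$ goes from $p$ to $q'+(j'-1)P$.

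The pairs $(p',q)$ and $(p,q')$ are the original pairs in some order. The total loss and the total penalty are unchanged, so both new walks are optimal in \eqref{eq:F}. Both $j+1$ and $j'-1$ are less than $j'$, which contradicts the minimality of $j'$. This proves the first claim.

By \eqref{eq:merge}, $F_V(0,0;\cdot)$ is the minimum of finitely many sums, each with one function $F_{V_i}(p_{i-1},p_i;\cdot)$ per block. Its right slope at $\lambda$ is that of one of these sums. The first claim now gives \eqref{eq:add}.
\end{proof}
\end{lemma}

\subsection{Nested Penalty Windows}

Let $j_t(\lambda)$ denote $j_V(\lambda)$ for the whole data set after $t$ updates. Split the data into the updated position and the blocks on its two sides. A block of at most one position has $j_V\in\{0,1\}$. Applying \eqref{eq:add} with $h=3$ before and after the update gives
\begin{align}
|j_t(\lambda)-j_{t-1}(\lambda)|\le13.\label{eq:drift}
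\end{align}
Let $\Lambda_t(y)=\min\{\lambda\ge0:j_t(\lambda)\le y\}$, with $\Lambda_t(y)=\infty$ for $y<0$, and put $\lambda_t=\Lambda_t(k)$. At $\lambda_t$, the value $k$ lies between the right and left slopes, so it is a minimizer in \eqref{eq:F}. The optimal loss at time $t$ is therefore
\begin{align}
A_V(0,kP)=F_V(0,0;\lambda_t)-\lambda_tk.\label{eq:dual}
\end{align}

For $t\ge1$, let $s(t)$ be the largest power of two dividing $t$, and let $t'=t-s(t)$ and $R=26s(t)$. Define the windows $W_0=[0,\infty)$ and
\begin{align}
W_t=W_{t'}\cap[\Lambda_{t'}(k+R),\,\Lambda_{t'}(k-R)].\label{eq:window}
\end{align}
For a block $V$ at time $t$, let $\omega_V$ be the difference between the largest and smallest values of $j_V$ on the interior of $W_t$. It is $0$ if the interior is empty.

\begin{lemma}\label{lem:window}
We have $\lambda_\tau\in W_t$ whenever $t'\le\tau<t+s(t)$. Moreover, any $h$ disjoint blocks at time $t$ satisfy $\sum_V\omega_V=O(s(t)+h)$.
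\begin{proof}
For such $\tau$, \eqref{eq:drift} gives $|j_\tau-j_{t'}|\le R$. Hence $\Lambda_{t'}(k+R)\le\lambda_\tau\le\Lambda_{t'}(k-R)$. If $t'>0$, then $s(t')\ge2s(t)$, so $t'\le\tau<t'+s(t')$ and $\lambda_\tau\in W_{t'}$ by induction. If $t'=0$, this membership is trivial.

On the interior of $W_t$, we have $|j_{t'}-k|\le R$, and so $|j_t-k|\le2R$. Extend the given blocks to a partition into at most $2h+1$ blocks. Apply \eqref{eq:add} at two interior points and subtract. All the slopes are nonincreasing in $\lambda$, so the added blocks contribute nonnegative differences. Letting the points approach the ends of the window gives $\sum_V\omega_V\le4R+4(2h+1)$.
\end{proof}
\end{lemma}

\subsection{Sequential Updates}

We keep the positions in the leaves of an AVL tree. Each node stores the $P^2$ functions $F_V(p,q;\cdot)$ of its block on some window. A function is stored as the sorted list of its linear pieces that meet the window, so both one-sided slopes are available at the endpoints as well. Update $t$ is processed as follows.
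\begin{enumerate}
\item Update the tree. Regard the root and every node whose subtree changed as newly created. There are $O(\log N)$ such nodes.
\item For each old child of a new node, locate $\lambda_{t-1}$ in each of its lists by binary search, and keep pointers to these places.
\item Find $W_t$ by binary search in the root list saved at time $t'$. For $t'=0$, use $j_0\equiv0$.
\item Call a node of the current tree \emph{fresh} if it was created after time $t'$. Recompute the lists of all fresh nodes on $W_t$, from the bottom up. Leaves are computed directly, and internal nodes by \eqref{eq:merge}.
\item Save the root list for $(0,0)$. Read $\lambda_t$ from it and report the loss \eqref{eq:dual}.
\end{enumerate}

\begin{lemma}\label{lem:rebuild}
After update $t$, all lists are correct on $W_t$. The update takes $O(P^3s(t)\log N+P^2\log^2N)$ time.
\begin{proof}
Every $\tau\in(t',t]$ satisfies $\tau-s(\tau)\ge t'$. Thus, a node that is not fresh has not been recomputed since time $t'$. By induction, its lists are correct on $W_{t'}\supseteq W_t$. The fresh nodes are then correct by \eqref{eq:merge}.

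All steps except the fourth take $O(P^2\log^2N)$ time. There are $O(s(t)\log N)$ fresh nodes. Their ancestors are fresh too, so a traversal from the root finds them. Suppose a fresh node, created at time $\tau$, has a child that is not fresh. The pointers from step 2 into the lists of this child are still valid, and they point to $\lambda_{\tau-1}$, which lies in $W_t$ by Lemma~\ref{lem:window}. Walking from these pointers extracts the pieces that meet $W_t$ in constant time each.

Consider a fresh node with children $V'$ and $V''$. By Lemma~\ref{lem:slope}, the lists of the children have $O(\omega_{V'}+1)$ and $O(\omega_{V''}+1)$ pieces on $W_t$. On the interior of $W_t$, all sums in \eqref{eq:merge} have their slopes in one range of $O(\omega_{V'}+\omega_{V''}+1)$ integers. The same holds for every minimum of such sums, and by concavity this bounds the number of pieces. Sums and pairwise minima are computed by merging lists, so the node costs $O(P^3(\omega_{V'}+\omega_{V''}+1))$. A leaf costs $O(P^3)$, since $j\le2$ suffices in \eqref{eq:F}.

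Nodes of equal height have disjoint blocks. Applying Lemma~\ref{lem:window} to the children of fresh nodes at each of the $O(\log N)$ heights bounds the total by $O(P^3s(t)\log N)$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:general}
For arbitrary losses on $L$ levels and every $k$, an optimal $k$-modal fit and its loss can be maintained in $O(L^3\log^2N)$ amortized time per insertion or deletion. The fit can be evaluated at any score in $O(L\log^2N)$ time. The constants do not depend on $k$.
\begin{proof}
The reported loss is correct by \eqref{eq:dual} and Lemmas~\ref{lem:window} and~\ref{lem:rebuild}. Since $\sum_{t\le N}s(t)=O(N\log N)$, the total update time is $O(P^3N\log^2N)$.

We define the fit from the top down, starting with $(p,q,j)=(0,0,k)$ at the root. At each node, $j$ is a minimizer in \eqref{eq:F} at $\lambda_t$. Cutting an optimal walk shows that some state $e$ attains \eqref{eq:merge} and admits a split $j=j'+j''$ into minimizers for the two children. Conversely, any such choice combines optimal walks of the children into an optimal walk of the node. The minimizers form intervals given by the stored slopes, so the least such $e$ and $j'$ are found with $O(P)$ binary searches. At a leaf, we take the least best integer $u\in[p,p+P-1]$ with $u\le q+jP$, and output level $\pi(u)$.

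These rules determine a single optimal walk from $0$ to $kP$, and an evaluation follows one path of the tree. An unobserved score receives the level of its predecessor, or level $0$ if there is none. This keeps the fit $k$-modal.
\end{proof}
\end{theorem}

Rounding to a grid preserves $k$-modality. Hence, for $1$-Lipschitz losses on $[0,1]$, taking $L=\lceil1/\eta\rceil+1$ equally spaced levels gives an average loss within $\eta$ of the best unquantized $k$-modal fit.

\section{Conclusion}

We showed that the number of modes does not affect the cost of sequential fitting under linear losses. Two flips repair the optimum after any update, and they can be found in optimal time, which is logarithmic in general and sublogarithmic for small integer losses. For arbitrary losses on $L$ levels, unrolling the modes and maintaining nested penalty windows gives $O(L^3\log^2N)$ amortized time, again for every $k$. We do not know whether this last bound is optimal.

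\end{document}
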